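\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand\CC{\mathbb C}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\TT{\mathbb T}
\newcommand\ZZ{\mathbb Z}
\newcommand\cE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\cT{\mathcal T}
\newcommand\fm{\mathfrak m}
\newcommand\one{\mathbf 1}
\newcommand\eps{\epsilon}

\title[Ergodic Mean Field Problems with Local Interactions]{Complexity Analysis of Ergodic Mean Field Control and Games with Local Interactions: Nearly the Monte Carlo Rate in the Strictly Monotone Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

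\begin{document}

\begin{abstract}
We study the cost of solving ergodic mean field control problems and games on the $d$-dimensional torus, when the control cost is quadratic and each agent pays for the value of the population density at its own position. The coupling is strictly increasing, coercive and three times differentiable in the density, with bounds independent of $d$. It is only measurable in the state and need not be small. A bounded positive semidefinite interaction kernel may be added to it.

We give a randomized algorithm which computes the ergodic constant and the optimal cost to accuracy $\eps$, and evaluates the density and the adjoint function with root mean square error $\eps$, in $d\,\eps^{-2}\exp(C(\log\log(1/\eps))^2)$ operations. Evaluating the optimal feedback costs one more factor $d$. Once the algorithm has run, a sample within $\eps$ of the equilibrium law in total variation costs $d\,\eps^{-o(1)}$. The algorithm applies Newton's method to nearly unbiased estimators, and hypercontractivity makes its analysis independent of the dimension.

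We also show that the exponent $2$ is optimal, and that monotonicity cannot be dropped. Without it, computing the optimal cost to inverse polynomial accuracy is NP-hard, already for running costs which are quadratic in the density with uniformly bounded coefficients.
\end{abstract}

\maketitle

\section{Introduction}

The goal of this paper is to determine the cost of solving ergodic Mean Field Control (MFC) problems and Mean Field Games (MFGs) in high dimension when the interaction is \emph{local}, that is, when an agent at $x$ pays a function of the density $\nu(x)$. This is the basic model of crowd aversion \cite{LL}. Carmona and Lauri\`ere \cite{CL} proposed two neural network algorithms for ergodic problems on the torus. The approximation rate which they prove for the first one deteriorates with the dimension $d$, and the cost of training is not estimated. Yet they observe small residuals up to $d=100$ for a running cost of the form $\tilde f(x)+\nu(x)^2$, and all of their interacting examples contain a local term. This raises the question of whether \emph{any} algorithm can solve such problems, for an arbitrary bounded $\tilde f$, at a cost polynomial in $d$ and in the inverse $1/\eps$ of the accuracy.

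We know of no earlier result of this kind. The convergence theory for stationary local couplings concerns schemes built on a mesh, see e.g.~\cite{ACD,BKS,BLS}. Methods based on empirical measures, such as \cite{BLRW}, treat nonlocal couplings, and in the local case they would have to estimate a density in dimension $d$. Barron space estimates give approximation and generalization bounds for linear eigenvalue problems \cite{LuLu}, and approximation bounds for strongly discounted Hamilton-Jacobi-Bellman equations \cite{FL}, but no running time. The convergence of the deep Galerkin method proved in \cite{SSC} is asymptotic in the width and in the training time.

The closest results concern nonlinear Monte Carlo methods. On a fixed time interval, multilevel Picard iterations solve semilinear heat equations at cost $d\,\eps^{-2-\delta}$ for every $\delta>0$ \cite{HJKNW}, and polynomial bounds were recently obtained for gradient dependent nonlinearities \cite{BDFJK}. The constants grow at least exponentially with the horizon, so these results do not give such rates for stationary problems. For elliptic equations $\Delta u=N(x,u)$, branching representations require smallness conditions \cite{AC}. Beck, Gonon and Jentzen \cite{BGJ} obtain a polynomial cost when $\partial_uN$ lies between two positive constants, with an exponent which depends on these constants. Our problem also reduces to an elliptic equation, but $\partial_uN$ has no sign, there is no discount, and the ergodic constant is unknown.

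Our main result is Theorem~\ref{th:main}. We assume that the control cost is quadratic, that the local coupling is strictly increasing, coercive and of class $C^3$ in the density with bounds independent of $d$, and that any nonlocal term is given by a bounded positive semidefinite kernel. Then the problem can be solved to accuracy $\eps$ with
$$
\eps^{-2}\exp\bigl(C(\log\log(1/\eps))^2\bigr)=\eps^{-2-o(1)}
$$
evaluations of the data and $d$ times as many operations, where $C$ does not depend on $d$. Up to the factor $\eps^{-o(1)}$, this is the cost of computing a single integral, and Proposition~\ref{pr:lower} shows that it cannot be improved. Under a growth condition, the feedback which the algorithm produces is nearly optimal in closed loop (Corollary~\ref{co:loop}). In the other direction, Theorem~\ref{th:hard} shows that the control problem becomes NP-hard when monotonicity is removed and all the other bounds are kept.

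The idea of the algorithm is as follows. We represent a function by a random procedure whose output at $x$ is bounded and has nearly the right mean. Each step of an iteration calls the previous procedure several times, so the cost is exponential in the number of steps. A linearly convergent iteration needs of the order of $\log(1/\eps)$ steps, which produces a power of $1/\eps$ depending on the data. We use Newton's method instead. It needs only $O(\log\log(1/\eps))$ steps, and we carry out each of them with polylogarithmically many calls. These steps reduce the bias and keep the variance bounded. The factor $\eps^{-2}$ is paid at the top level only.

Several ingredients are borrowed. The reduction to a scalar equation and the monotonicity identity are due to Lasry and Lions \cite{LL}. Lemma~\ref{le:factory} is a bounded version of the randomized multilevel estimator of Blanchet and Glynn \cite{BG}. It is close to the Bernoulli factories of Nacu and Peres \cite{NP}, and such estimators were nested to a fixed depth in \cite{SW}. Newton's method for the fixed point equations of branching processes with finitely many types is studied in \cite{EY,EKL}. We also use Federbush's lower bound for Schr\"odinger operators \cite{Fe} and a recent theorem of Gross \cite{Gr2}. The hardness proof starts from the theorem of Motzkin and Straus \cite{MS}, in the cubic form given by Nesterov \cite{Ne}.

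Section~\ref{se:model} introduces the model and reduces it to a fixed point equation. Section~\ref{se:estimates} contains the estimates which do not depend on the dimension. The algorithm is described and analyzed in Section~\ref{se:algo}, and the lower bounds are proved in Section~\ref{se:lower}.

\section{Ergodic Problems with Local Interactions}
\label{se:model}

We work on $\TT^d=(\RR/2\pi\ZZ)^d$ with the Lebesgue measure normalized to have mass $1$. The norms $\|\cdot\|_q$, the inner product $\langle\cdot,\cdot\rangle$ and the size $|E|$ of a set refer to this measure. Vectors carry the Euclidean norm.

\subsection{Costs and Optimality System}
A feedback is a bounded Borel map $\phi:\TT^d\to\RR^d$. The diffusion $dX_t=\phi(X_t)dt+dW_t$ has a unique invariant density $\nu^\phi$, which is positive and belongs to $W^{1,q}$ for every finite $q$, see \cite{BKRS}. It satisfies
\begin{equation}
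\label{eq:inv}
\int\nabla g\cdot\bigl(\phi-\tfrac12\nabla\log\nu^\phi\bigr)\nu^\phi=0,\qquad g\in H^1.
\end{equation}
Thus $\frac12\nabla\log\nu^\phi$ is the orthogonal projection of $\phi$ on the gradients in $L^2(\nu^\phi)$.

The data are two Borel functions, a local coupling $f:\TT^d\times(0,\infty)\to\RR$ and a symmetric kernel $K:\TT^d\times\TT^d\to\RR$. We put $F(x,m)=\int_0^mf(x,t)dt$ and $K\mu(x)=\int K(x,y)\mu(dy)$, and we often omit the argument $x$. The MFC problem is to compute $J^\star=\inf_\phi J(\phi)$, where
$$
J(\phi)=\int\Bigl(\frac12|\phi|^2\nu^\phi+F(x,\nu^\phi)\Bigr)dx+\frac12\langle\nu^\phi,K\nu^\phi\rangle .
$$
So the local part of the running cost of an agent is $F(x,m)/m$. The optimality system is
\begin{equation}
\label{eq:system}
\begin{cases}
\frac12\Delta\nu-\mathrm{div}(\nu\nabla p)=0,\qquad \int\nu=1,\\
\lambda+\frac12\Delta p+\frac12|\nabla p|^2=f(x,\nu(x))+K\nu(x),
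\end{cases}
\end{equation}
with $p\in W^{2,q}$ for every finite $q$. The first line says that $\nu$ is proportional to $e^{2p}$, and we normalize $p$ by $p=\frac12\log\nu$. The same system describes the equilibria of the ergodic MFG with running cost $\frac12|\alpha|^2+f(x,\nu(x))+K\nu(x)$. We therefore treat control and games together.

Suppose that $\lambda+\frac12\Delta p+\frac12|\nabla p|^2=g$. Integrating against $\nu^\phi$ and using \eqref{eq:inv}, we find
\begin{equation}
\label{eq:verif}
\int\Bigl(\frac12|\phi|^2+g\Bigr)\nu^\phi=\lambda+\frac12\int|\phi-\nabla p|^2\nu^\phi .
\end{equation}
Let $(\lambda',p',g')$ be another such triple, and let $\nu,\nu'$ be the invariant densities of $\nabla p,\nabla p'$. Writing \eqref{eq:verif} for both triples and both feedbacks gives the Lasry-Lions identity
\begin{equation}
\label{eq:LL}
\langle g-g',\nu-\nu'\rangle+\frac12\int|\nabla p-\nabla p'|^2(\nu+\nu')=0 .
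\end{equation}
When $f$ is nondecreasing in $m$ and $K$ is positive semidefinite, it shows that \eqref{eq:system} has at most one solution. For this solution, \eqref{eq:verif} yields
\begin{equation}
\label{eq:value}
J^\star=\lambda+\int\bigl(F(\nu)-\nu f(\nu)\bigr)-\frac12\langle\nu,K\nu\rangle,
\end{equation}
because the difference between $J(\phi)$ and the right hand side is
\begin{equation}
\label{eq:gap}
\frac12\int|\phi-\nabla p|^2\nu^\phi+\int\bigl[F(\nu^\phi)-F(\nu)-f(\nu)(\nu^\phi-\nu)\bigr]+\frac12\langle\nu^\phi-\nu,K(\nu^\phi-\nu)\rangle ,
\end{equation}
which is nonnegative and vanishes for $\phi=\nabla p$.

\subsection{The Class of Models}
The following assumption is in force until the end of Section~\ref{se:algo}.

\vskip6pt\noindent
\textbf{Assumption.} The function $f(x,\cdot)$ is of class $C^3$ for every $x$, and there are constants $A,B,M\ge1$ such that, for all $x$ and $y$:
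\begin{itemize}
\item[(A1)] $|f(x,1)|\le B$, $|K(x,y)|\le B$ and $f(x,A)\ge3B$;
\item[(A2)] $|m^j\partial_m^jf(x,m)|\le M$ for $j=0,1,2,3$ and $0<m\le4A$;
\item[(A3)] $\partial_mf\ge0$ everywhere, $m\,\partial_mf(x,m)\ge M^{-1}(m/4A)^M$ for $0<m\le4A$, and $\langle g,Kg\rangle\ge0$ for all $g\in L^2$.
\end{itemize}
\vskip6pt

We denote by $C$ and $c$ positive constants which depend only on $A,B,M$, and never on $d$ or $\eps$. An algorithm knows $A,B,M$, and has access to the data only through evaluations of $F$, $f$, $\partial_mf$ and $K$ at points of its choice. Its cost counts $d$ for each such evaluation. It counts $1$ for each arithmetic operation, comparison, elementary function of a real number, or draw of a scalar uniform or Gaussian variable.

\begin{remark}
The assumption holds for $f(x,m)=U(x)+\tau m^r$, for all $\tau,r>0$, all bounded Borel $U$ and all bounded positive semidefinite $K$. The constants depend only on $\tau$, $r$, $\sup|U|$ and $\sup|K|$. After a rescaling of the torus, this covers Test cases 2, 3, 7 and 8 of \cite{CL} uniformly in the dimension. In the last one, the nonlocal term only adds a constant or a bounded potential.

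The coupling $U(x)+\tau\log m$ with $|U|,|K|\le B$ is covered as well. Change the logarithm below $m_0=e^{-4B/\tau}$ into a smooth function with positive derivative which is affine near $0$. The constant density $m_0$ gives a subsolution in Lemma~\ref{le:exist} below. Hence the solution of the modified problem satisfies $\nu\ge m_0$ and solves the original one. Potentials whose size grows with $d$, as in Test case 4 of \cite{CL}, are not covered uniformly.
\end{remark}

\begin{remark}
The drift used in \cite{CL} is $\phi=b_0\alpha+\nabla\tilde b$, where $\alpha$ is the control. By \eqref{eq:inv},
$b_0^2\int|\alpha|^2\nu^\phi=\int(|\phi|^2+|\nabla\tilde b|^2+\Delta\tilde b)\nu^\phi$.
This model therefore reduces to ours when $b_0\neq0$ is fixed and $|\nabla\tilde b|^2+\Delta\tilde b$ is bounded independently of $d$.
\end{remark}

\subsection{A Scalar Fixed Point Equation}
We first freeze the nonlocal term and drop the constraint on the mass. Let $V$ be a Borel function with $|V|\le B$, which stands for $K\nu$, and let $\lambda\in[-2B,2B]$. With $\nu=4A\psi^2$, the second line of \eqref{eq:system} becomes
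\begin{equation}
\label{eq:psi}
\tfrac12\Delta\psi=N(x,\psi),\qquad N(x,s)=\bigl(f(x,4As^2)+V(x)-\lambda\bigr)s .
\end{equation}
Since $3B\le M$, we have $|f+V-\lambda|\le2M$ and $|\partial_sN|\le4M$ for $0<s\le1$. We set
$$
\kappa=16M,\qquad P_t=e^{t\Delta/2},\qquad R=\kappa\bigl(\kappa-\tfrac12\Delta\bigr)^{-1},\qquad \Phi(x,s)=s-N(x,s)/\kappa .
$$
Then \eqref{eq:psi} reads $\psi=R\Phi(\psi)$. With primes on $\Phi$ denoting derivatives in $s\in(0,1]$, (A1) and (A2) give
\begin{equation}
\label{eq:Phi}
\Phi(0)=0,\qquad\Phi(\tfrac12)\le\tfrac12,\qquad\tfrac34\le\Phi'\le\tfrac54,\qquad|\Phi''|\le C/s,\qquad|\Phi'''|\le C/s^2 .
\end{equation}
Let $\xi$ be a standard Gaussian vector. Let $\tau$ and $\tau'$ be Gamma variables with rate $\kappa$ and shapes $1$ and $1/2$, independent of $\xi$. For bounded $g$,
\begin{equation}
\label{eq:R}
Rg(x)=\EE\,g(x+\sqrt\tau\,\xi),\qquad\nabla Rg(x)=\sqrt{\pi\kappa}\;\EE\bigl[\xi\,g(x+\sqrt{\tau'}\xi)\bigr],\qquad\|\nabla Rg\|_2\le C\|g\|_2 .
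\end{equation}
The last bound is read on the Fourier coefficients.

\begin{lemma}
\label{le:exist}
The sequence $u_0=\frac12$, $u_{n+1}=R\Phi(u_n)$ decreases to a solution $\psi_\lambda$ of \eqref{eq:psi}, which is either identically zero or positive. It dominates every subsolution, that is, every $u$ with values in $[0,\frac12]$ such that $u\le R\Phi(u)$. The functions $u_n$ and $\psi_\lambda$ are nondecreasing in $\lambda$. The mass $\fm(\lambda)=4A\int\psi_\lambda^2$ is continuous, and $\fm(-2B)\le1\le\fm(2B)$.
\end{lemma}

\begin{proof}
The assertions which do not concern the mass follow from \eqref{eq:Phi}, from the positivity of the kernel of $R$, and from the fact that $\Phi$ increases with $\lambda$. Elliptic regularity gives $\psi_\lambda\in W^{2,q}$ for all finite $q$.

The function $\fm$ is an infimum of continuous nondecreasing functions, so it is right continuous. Left continuity is clear where $\psi_\lambda=0$. Suppose that $\psi_\lambda>0$ and let $0<t<1$. By (A3), $f(4A\psi_\lambda^2)-f(4At^2\psi_\lambda^2)$ has a positive lower bound. Hence $t\psi_\lambda$ is a subsolution for all parameters close enough to $\lambda$, and left continuity follows.

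Let $s_1=(4A)^{-1/2}$. For $\lambda=2B$ this constant is a subsolution, so $\fm(2B)\ge1$. For $\lambda=-2B$ we have $N(x,s)>0$ when $s>s_1$. Testing \eqref{eq:psi} with $(\psi_\lambda-s_1)_+$ then gives $\psi_\lambda\le s_1$.
\end{proof}

So there is a parameter $\lambda_V$ with $\fm(\lambda_V)=1$, and it is unique by \eqref{eq:LL}. We denote the corresponding solution by $\psi_V$, and we put $\nu_V=4A\psi_V^2\le A$ and $p_V=\frac12\log\nu_V$. We also introduce the interval
$$
I=\{\lambda\in[-2B,2B]:\ \fm(\lambda)\ge\tfrac12\}=[\lambda_0,2B].
$$
Either $\lambda_0=-2B$ or $\fm(\lambda_0)=\frac12$.

\section{Estimates Independent of the Dimension}
\label{se:estimates}

We recall the two functional inequalities on which the analysis rests.

\begin{theorem}[\cite{We,Gr1,Bo}, see also Chapter 5 of \cite{BGL}]
\label{th:lsi}
In every dimension, $\int g^2\log g^2\le2\int|\nabla g|^2$ for all $g\in H^1(\TT^d)$ with $\|g\|_2=1$. Consequently, $\|P_tg\|_q\le\|g\|_2$ if $q\ge2$ and $e^t\ge q-1$. Moreover, $\|1/P_tg\|_q\le(\int\sqrt g)^{-2}$ if $g>0$, $q>0$ and $e^t\ge2(q+1)$.
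\end{theorem}

\begin{theorem}[Special case of Theorem 2.2 in \cite{Gr2}]
\label{th:gross}
Let $|v|\le2M$, and let $\nu$ be the square of the normalized ground state of $-\frac12\Delta+v$ on $\TT^d$. Then $\int g^2\log(g^2)\,\nu\le C\int|\nabla g|^2\nu$ whenever $\int g^2\nu=1$, where $C$ depends only on $M$.
\end{theorem}

In the next two lemmas $\lambda\in I$, and we write
$$
\psi=\psi_\lambda,\qquad v=f(4A\psi^2)+V-\lambda,\qquad w=\psi^{2M}/M .
$$
The operator $-\frac12\Delta+v$ annihilates the positive function $\psi$. So it is nonnegative, and $\psi$ is its ground state. For $\psi\le s\le1$, (A3) gives $f(4As^2)-f(4A\psi^2)\ge w\log(s/\psi)$. Since $s\log(s/\psi)\ge s-\psi$, we obtain
\begin{equation}
\label{eq:secant}
N(s)-N(\psi)\ge(v+w)(s-\psi)\quad\text{for }\psi\le s\le1,\qquad\partial_sN(\psi)\ge v+w .
\end{equation}
We do not have a pointwise lower bound on $\psi$ which is uniform in $d$. The following lemma replaces it.

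\begin{lemma}
\label{le:lower}
For $q\ge2$ we have $\|1/\psi\|_q\le q^C$. Moreover $|\nabla\psi|\le C\psi\sqrt{\log(1/\psi)}$, and in particular $|\nabla\psi|\le C$.
\end{lemma}

\begin{proof}
The Feynman-Kac formula gives $P_t\psi\le e^{2Mt}\psi$. Also $\int\sqrt\psi\ge\int\psi^2\ge1/(8A)$. Theorem~\ref{th:lsi} with $e^t=2(q+1)$ yields the first bound.

The function $g=\Phi(\psi)$ satisfies $0\le g\le\min(1,\frac54\psi)$. For a unit vector $e$ and $r>0$, we split the expectation according to whether $|\xi\cdot e|\le r$, and get
$$
\EE\bigl[|\xi\cdot e|\,g(x+\sqrt t\,\xi)\bigr]\le\tfrac54\,r\,e^{2Mt}\psi(x)+e^{-r^2/2}.
$$
Take $r^2=2\log(1/\psi(x))$ and use \eqref{eq:R}, recalling that $\kappa>2M$ and $\psi\le\frac12$.
\end{proof}

The linearization of \eqref{eq:psi} is coercive, and it stays so if its potential is corrupted on a small set.

\begin{lemma}
\label{le:coercive}
There is $\gamma>0$, depending only on $A,B,M$, such that for every Borel set $E$ with $|E|\le\gamma$,
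$$
-\tfrac12\Delta+v+w-\kappa\one_E\ge2\gamma\qquad\text{on }L^2 .
$$
\end{lemma}

\begin{proof}
Let $U$ be bounded and $\|g\|_2=1$. The entropy inequality gives $-4\int Ug^2\le\int g^2\log g^2+\log\int e^{-4U}$. With Theorem~\ref{th:lsi}, this is Federbush's bound $-\frac12\Delta+U\ge-\frac14\log\int e^{-4U}$.

Let $\theta\in(0,1]$. Since $-\frac12\Delta+v\ge0$, the operator in the statement is at least $\theta(-\frac12\Delta+U)$, where $U=v+(w-\kappa\one_E)/\theta$. We have
$$
\int e^{-4U}\le e^{8M}\Bigl(\int e^{-4w/\theta}+|E|\,e^{4\kappa/\theta}\Bigr).
$$
Because $\|1/\psi\|_2\le C$, we can choose $\theta$, depending only on $A,B,M$, so that the first term in the parentheses is at most $\frac12e^{-8M-4}$. We then choose $\gamma\le\theta/2$ so that the second term obeys the same bound. The operator is then at least $\theta\ge2\gamma$.
\end{proof}

We say that a Borel function $a:\TT^d\to[\frac12,\frac32]$ is \emph{stable} if $\cL_a=-\frac12\Delta+\kappa(1-a)\ge\gamma$. We write $Ra$ for the operator $g\mapsto R(ag)$, and we set
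$$
G_a=\sum_{n\ge0}(Ra)^nR,\qquad h_a=G_a1 .
$$
The operator $G_a$ preserves positivity, and $h_a=1+R(ah_a)$ at every point.

\begin{lemma}
\label{le:stable}
There is $\rho<1$, depending only on $A,B,M$, such that for every stable $a$,
$$
\|(Ra)^n\|_{2\to2}\le2\rho^n,\qquad\|G_a\|_{2\to2}\le C,\qquad\|h_a\|_q\le q^C\quad(q\ge2).
$$
\end{lemma}

\begin{proof}
Stability means that $R^{-1}\ge a+\gamma/\kappa\ge a/\rho$, where $1/\rho=1+2\gamma/(3\kappa)$. Hence $a^{1/2}Ra^{1/2}$ has norm at most $\rho$. It is conjugate to $Ra$ through multiplication by $a^{1/2}$, and the first two bounds follow.

Summing the series gives $G_a=\kappa\cL_a^{-1}$, so that $h_a=\kappa\int_0^\infty e^{-t\cL_a}1\,dt$. We have $|e^{-t\cL_a}g|\le e^{\kappa t/2}P_t|g|$. For $t\le\log q$, the integrand is therefore at most $q^{\kappa/2}$. For $t>\log q$, Theorem~\ref{th:lsi} gives
$$
\|e^{-t\cL_a}1\|_q\le q^{\kappa/2}\|e^{-(t-\log q)\cL_a}1\|_2\le q^{\kappa/2}e^{-\gamma(t-\log q)} .
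$$
It remains to integrate in $t$.
\end{proof}

We now control the dependence of the solution on $\lambda$ and on $V$. We apply Theorem~\ref{th:gross} to $\nu_V$ and $g=\sqrt{\nu^\phi/\nu_V}$. By the projection property \eqref{eq:inv}, every feedback $\phi$ satisfies
\begin{equation}
\label{eq:ent}
\int\nu^\phi\log\frac{\nu^\phi}{\nu_V}\le C\int\bigl|\tfrac12\nabla\log\nu^\phi-\nabla p_V\bigr|^2\nu^\phi\le C\int|\phi-\nabla p_V|^2\nu^\phi .
\end{equation}

\begin{proposition}
\label{pr:stab}
{\rm(a)} For fixed $V$ and $\lambda\le\lambda'$ in $I$,
$$
\|\psi_{\lambda'}-\psi_\lambda\|_2\le C(\lambda'-\lambda),\qquad c(\lambda'-\lambda)\le\fm(\lambda')-\fm(\lambda)\le C(\lambda'-\lambda).
$$
{\rm(b)} There is $c_1>0$, depending only on $A,B,M$, such that for $|V|,|V'|\le B$,
$$
\langle V-V',\nu_V-\nu_{V'}\rangle\le-c_1\|\nu_V-\nu_{V'}\|_2^2,\qquad\|\psi_V-\psi_{V'}\|_2+|\lambda_V-\lambda_{V'}|\le C\|V-V'\|_2 .
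$$
{\rm(c)} The system \eqref{eq:system} has a unique solution $(\nu^\star,p^\star,\lambda^\star)$. It is $(\nu_V,p_V,\lambda_V)$ for $V=V^\star:=K\nu^\star$.
\end{proposition}

\begin{proof}
Let $\psi,\psi'$ be positive solutions of \eqref{eq:psi}, bounded by $\frac12$, for the parameters $(V,\lambda)$ and $(V',\lambda')$. Multiplying each equation by the other solution, we get
\begin{equation}
\label{eq:cross}
(\lambda'-\lambda)\int\psi\psi'=\int\bigl(f(4A\psi'^2)-f(4A\psi^2)+V'-V\bigr)\psi\psi' .
\end{equation}
By (A2),
\begin{equation}
\label{eq:cross2}
|f(4A\psi'^2)-f(4A\psi^2)|\,\psi\psi'\le2M|\log(\psi'/\psi)|\,\psi\psi'\le2M|\psi'^2-\psi^2| .
\end{equation}
In both (a) and (b), $\int\psi\psi'\ge(\|1/\psi\|_2\|1/\psi'\|_2)^{-1}\ge c$.

(a) The function $e=\psi_{\lambda'}-\psi_\lambda$ is nonnegative, and \eqref{eq:secant} gives $(-\frac12\Delta+v+w)e\le(\lambda'-\lambda)\psi_{\lambda'}$. Multiplying by $e$ and using Lemma~\ref{le:coercive}, we obtain both upper bounds. The lower bound follows from \eqref{eq:cross} and \eqref{eq:cross2}.

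(b) Relative entropy dominates the squared $L^2$ distance between the square roots of the densities. So \eqref{eq:LL}, the monotonicity of $f$ and \eqref{eq:ent} give
$$
\langle V-V',\nu_V-\nu_{V'}\rangle\le-c\|\psi_V-\psi_{V'}\|_2^2 .
$$
Since $|\nu_V-\nu_{V'}|\le4A|\psi_V-\psi_{V'}|$, the bounds on $\nu$ and $\psi$ follow. The bound on $\lambda$ comes from \eqref{eq:cross} and \eqref{eq:cross2}.

(c) The map $V\mapsto K\nu_V$ sends the closed convex subset $\{|V|\le B\}$ of $L^2$ continuously into itself. Its range is relatively compact because $K$ is a Hilbert-Schmidt operator. Schauder's theorem gives a fixed point, and uniqueness follows from \eqref{eq:LL}.
\end{proof}

\section{A Newton Monte Carlo Algorithm}
\label{se:algo}

An \emph{estimator} is a random procedure which, given $x\in\TT^d$, returns a number $Y(x)\in[0,1]$. Each call uses fresh randomness. Its cost is the supremum over $x$ of the expected cost of one call. Our first task is to build a cheap estimator whose mean is very close to $\psi_\lambda$.

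\subsection{Nearly Unbiased Evaluation of the Solution}
The following lemma lets us apply a nonlinear function to an unknown mean.

\begin{lemma}
\label{le:factory}
Let $L\ge1$ and $0<\eta<\frac12$, and let $\varphi:[0,1]\to\RR$ have an $L$-Lipschitz derivative. From independent copies of a variable $Y\in[0,1]$, one can produce a variable $Z$ such that $|\EE Z-\varphi(\EE Y)|\le\eta$ and $Z$ is always within $\frac14$ of the range of $\varphi$. The procedure does not depend on the law of $Y$. It evaluates $\varphi$ at most four times and uses on average at most $CL\log^2(L/\eta)$ copies.
\end{lemma}

\begin{proof}
Let $k=\lceil4\log(L/\eta)\rceil$ and $n_j=2^j\lceil Lk\rceil$, and let $\bar Y_j$ be an average of $n_j$ copies. For $j\ge1$, let $\bar Y_j^{(1)}$ and $\bar Y_j^{(2)}$ be the averages of the two halves of this sample, and put
$$
D_j=\varphi(\bar Y_j)-\tfrac12\varphi(\bar Y_j^{(1)})-\tfrac12\varphi(\bar Y_j^{(2)}).
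$$
Then $\EE D_j=\EE\varphi(\bar Y_j)-\EE\varphi(\bar Y_{j-1})$ and $|D_j|\le\frac L8(\bar Y_j^{(1)}-\bar Y_j^{(2)})^2$.

Select the index $j\in\{1,\dots,k\}$ with probability $2^{-j}$, and no index with the remaining probability. Let $Z$ be $\varphi(\bar Y_0)$ plus, if an index was selected, the projection of $2^jD_j$ on $[-\frac14,\frac14]$. The expected number of copies is $(k+1)n_0$.

Without the projection, the mean of $Z$ would be $\EE\varphi(\bar Y_k)$, which is within $L/(8n_k)$ of $\varphi(\EE Y)$. By Hoeffding's inequality, $\PP(|2^jD_j|>\frac14)\le2e^{-n_0/L}\le2e^{-k}$. So the bias is at most $L/(8n_k)+kLe^{-k}/4\le\eta$.
\end{proof}

In the rest of this subsection, $\ell$ is an integer larger than a constant $\ell_0(A,B,M)$. We take $V=K\mu$, where $\mu$ is a probability measure which can be sampled at cost $Cd\ell$. The algorithm never evaluates $V$. Each time it needs $\Phi(x,\cdot)$, it draws a fresh point $y$ from $\mu$ and uses the function $\hat\Phi(x,\cdot)$ in which $V(x)$ is replaced by $K(x,y)$. This function satisfies \eqref{eq:Phi}, and its mean is $\Phi(x,\cdot)$.

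We fix $\lambda\in I$, write $\psi=\psi_\lambda$, and set
$$
q=\ell^2,\qquad\eta=e^{-2\ell},\qquad H=\ell^{C_0}.
$$
By Lemmas~\ref{le:lower} and \ref{le:stable} and Markov's inequality, the integer $C_0=C_0(A,B,M)\ge1$ can be chosen so that
\begin{equation}
\label{eq:H}
|\{\psi<1/H\}|\le e^{-q},\qquad|\{h_a>H\}|\le e^{-q}\quad\text{for every stable }a .
\end{equation}
We say that an estimator $Y$ has \emph{accuracy} $(\delta,\beta)$ if $|\EE Y(x)-\psi(x)|\le\delta$ outside a set of measure at most $\beta$. The procedures below are defined, and obey the same cost bounds, for every $\lambda\in[-2B,2B]$. Only their accuracy requires $\lambda\in I$.

\vskip6pt\noindent
\textbf{Initialization.} A few nested Picard steps bring us into the region where Newton's method converges.

\begin{lemma}
\label{le:picard}
There are an integer $n\le C\log\ell$, independent of $\lambda$ and $V$, and an estimator $Y^0$ of cost at most $d\exp(C\log^2\ell)$, with the following properties. For every $\lambda\in[-2B,2B]$, $\sup|\EE Y^0-u_n|\le\frac12H^{-4}$. For $\lambda\in I$, $\|u_n-\psi\|_q\le\frac16H^{-4}$, and $Y^0$ has accuracy $(H^{-4},e^{-q})$.
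\end{lemma}

\begin{proof}
Let $\lambda\in I$ and $e_j=u_j-\psi\in[0,1]$. The function $a=1-(v+w)/\kappa$ is stable by Lemma~\ref{le:coercive}, and \eqref{eq:secant} gives $e_{j+1}\le R(ae_j)$. Hence $\|e_j\|_2\le2\rho^j$.

We also have $e_{j+k}\le(\frac54)^kR^ke_j$. Here $R^k=\EE P_{\tau_k}$, where $\tau_k$ is a sum of $k$ independent exponential variables with rate $\kappa$, and
$$
\PP(\tau_k\le\log q)\le q^\kappa\,\EE e^{-\kappa\tau_k}=q^\kappa2^{-k}.
$$
Using Theorem~\ref{th:lsi} on the event $\tau_k>\log q$, we obtain
$$
\|e_{j+k}\|_q\le2\bigl(\tfrac54\bigr)^k\rho^j+q^\kappa\bigl(\tfrac58\bigr)^k .
$$
We choose first $k$ and then $j$, both of order $\log\ell$, to make this at most $\frac16H^{-4}$, and we put $n=j+k$. By Markov's inequality, $e_n\le\frac12H^{-4}$ outside a set of measure $e^{-q}$.

Now let $Z_0=\frac12$. To compute $Z_{i+1}(x)$, draw $X$ from $R(x,\cdot)$, form the average $\bar Z$ of $S$ copies of $Z_i(X)$, and return $\hat\Phi(X,\bar Z)$. All these values lie in $[0,\frac12]$ by \eqref{eq:Phi}, and
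$$
\sup|\EE Z_{i+1}-u_{i+1}|\le\tfrac54\bigl(\sup|\EE Z_i-u_i|+S^{-1/2}\bigr).
$$
Thus $\sup|\EE Z_n-u_n|\le5(\frac54)^nS^{-1/2}\le\frac12H^{-4}$ for some $S\le\ell^C$. We take $Y^0=Z_n$, whose cost is at most $Cd\ell S^n$.
\end{proof}

\vskip6pt\noindent
\textbf{The Newton Step.} This is the central estimate. It squares the bias and multiplies the cost by a power of $\ell$ only.

\begin{proposition}
\label{pr:newton}
From any estimator $Y$ one can build an estimator $Y^+$ which uses on average at most $\ell^C$ calls to $Y$ and $d\ell^C$ further operations, with the following property. If $\lambda\in I$ and $Y$ has accuracy $(\delta,\beta)$, where $\delta\le H^{-4}$ and $e^{-q/2}\le\beta\le\gamma/2$, then $Y^+$ has accuracy
$$
\bigl(H^3\delta^2+H^2\eta,\ \eta^{-3}\beta\bigr).
$$
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $s_0=1/(2H)$. Put $\zeta(s)=s$ for $s\ge s_0$ and $\zeta(s)=(s^2+s_0^2)/(2s_0)$ for $0\le s\le s_0$. The slope and the intercept of the tangent to $\hat\Phi(x,\cdot)$ at $\zeta(s)$ are
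$$
s\mapsto\hat\Phi'(x,\zeta(s))\in[\tfrac34,\tfrac54],\qquad s\mapsto\hat\Phi(x,\zeta(s))-\zeta(s)\hat\Phi'(x,\zeta(s))\in[0,\tfrac18].
$$
By \eqref{eq:Phi}, their derivatives are $CH^2$-Lipschitz. We apply Lemma~\ref{le:factory} to these two functions and to $Y(x)$. This gives random numbers $\hat a(x)\in[\frac12,\frac32]$ and $\hat b(x)\in[-1,1]$, whose means we denote by $a(x)$ and $b(x)$.

Consider the following branching process, started with one particle at $x$. A particle born at $z$ moves to a point $X$ drawn from $R(z,\cdot)$. There it collects a fresh copy of $\hat b(X)$. Using a fresh copy of $\hat a(X)$, it then has two children at $X$ with probability $\hat a(X)/2$, and none otherwise. Let $\cT$ be the set of all the particles. Summing over generations shows that $\EE\,\#\cT=h_a(x)$ and that, when this is finite, the total amount collected has mean $G_ab(x)$.

We simulate the particles generation by generation and stop after $n=H^4$ of them. Let $\Sigma\in[-n,n]$ be the amount collected by then. We define $Y^+(x)$ as the projection on $[0,1]$ of the average of $H^{12}$ independent copies of $\Sigma$. The cost is as stated.

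\emph{Step 2: the exact Newton iterate.} Let $u=\EE Y$ and $E=\{|u-\psi|>\delta\}\cup\{\psi<1/H\}$, so that $|E|\le2\beta\le\gamma$. Outside $E$ we have $u\ge s_0$. So \eqref{eq:Phi} and Taylor's formula give, outside $E$,
$$
|a-\Phi'(\psi)|\le CH\delta+\eta,\qquad|r|\le CH\delta^2+2\eta,\qquad\text{where }r=b+a\psi-\Phi(\psi).
$$
On $E$ we still have $|r|\le2$. By \eqref{eq:secant}, $\kappa(1-a)\ge v+w-\gamma$ outside $E$. On $E$, $\kappa(1-a)\ge-\kappa/2\ge v+w-\kappa$. Lemma~\ref{le:coercive} therefore shows that $a$ is stable.

We write $G=G_a$ and $h=h_a$. From $\psi-R(a\psi)=R(\Phi(\psi)-a\psi)$ we get $Gb-\psi=Gr$. Hence, almost everywhere,
\begin{equation}
\label{eq:newton}
|Gb-\psi|\le(CH\delta^2+2\eta)\,h+2\,G\one_E .
\end{equation}

\emph{Step 3: stopping the tree.} Let $\cT'$ be obtained from $\cT$ by deleting the descendants of every particle which moves into $\{h>H\}$. The expected number of deleted particles is at most $G(ah\one_{h>H})(x)$.

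Let $\theta=1/(12H^2)$. Let $g_j(x)$ be the expectation of $e^{\theta\#\cT'_j}$, where $\cT'_j$ consists of the first $j$ generations of $\cT'$ and $g_0=1$. We claim that $g_j\le1+4\theta h$ on $\{h\le H\}$. Assume this for $j$. Since $R(ah)=h-1$, we have on $\{h\le H\}$
\begin{align*}
g_{j+1}&=e^\theta R\bigl[1+\tfrac a2(g_j^2-1)\one_{h\le H}\bigr]\le e^\theta\bigl(1+4\theta(h-1)+12\theta^2H^2\bigr)\\
&=e^\theta(1+4\theta h-3\theta)\le1+4\theta h .
\end{align*}
The last inequality holds because $4\theta h\le2$ and $1-\theta\le e^{-\theta}$. This proves the claim. Since $(y-n)_+\le\theta^{-1}e^{\theta(y-n)}$, it follows that for $h(x)\le H$,
\begin{equation}
\label{eq:trunc}
|\EE\Sigma-Gb(x)|\le\EE(\#\cT-n)_+\le24H^2e^{-H^2/12}+\tfrac32\,G(h\one_{h>H})(x).
\end{equation}

\emph{Step 4: conclusion.} Let
$$
E^+=\{\psi<1/H\}\cup\{h>H\}\cup\{G\one_E>\eta\}\cup\{G(h\one_{h>H})>\eta\}.
$$
We have $\|h\one_{h>H}\|_2^2\le\|h\|_4^2\,e^{-q/2}\le C\beta$. So \eqref{eq:H}, Lemma~\ref{le:stable} and Chebyshev's inequality give $|E^+|\le C\eta^{-2}\beta\le\eta^{-3}\beta$. For almost every $x\notin E^+$, \eqref{eq:newton} and \eqref{eq:trunc} yield
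$$
|\EE\Sigma-\psi(x)|\le CH^2\delta^2+CH\eta .
$$
In particular $\EE\Sigma\in[\frac1{2H},\frac34]$. By Hoeffding's inequality, the average of the $H^{12}$ copies leaves $[0,1]$ with probability at most $2e^{-H^2/8}$. The projection thus changes its mean by at most $2ne^{-H^2/8}\le\eta$. This proves the result when $\ell\ge\ell_0$.
\end{proof}

\begin{corollary}
\label{co:coin}
There are an estimator $Y$ and a procedure $\tilde Y$ with values in $[-2,2]$, both of cost at most $d\exp(C\log^2\ell)$, such that for $\lambda\in I$,
$$
\|\EE Y-\psi_\lambda\|_2+\|\EE\tilde Y-\Phi(\psi_\lambda)\|_2\le e^{-\ell}.
$$
\end{corollary}

\begin{proof}
The estimator $Y^0$ has accuracy $(\delta_0,\beta_0)=(H^{-4},e^{-q/2})$. We apply Proposition~\ref{pr:newton} to it $k=\lceil\log_2\ell\rceil$ times. By induction, the accuracy after $j\le k$ steps satisfies
$$
H^3\delta_j\le\max\bigl(\tfrac12(2/H)^{2^j},\,2H^5\eta\bigr),\qquad\beta_j=e^{-\ell^2/2+6\ell j}\le\eta^2 ,
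$$
so the hypotheses of the proposition hold at each step. The last estimator $Y$ satisfies $\|\EE Y-\psi\|_2\le3H^2\eta$. The expected cost of a call, given everything which precedes it, is bounded uniformly in the point. So each step multiplies the cost bound by at most $\ell^C$.

We obtain $\tilde Y(x)$ by applying Lemma~\ref{le:factory} to $\hat\Phi(x,\zeta(\cdot))$ and $Y(x)$. On $\{\psi\ge1/H\}$ its mean is within $\eta+\frac54|\EE Y-\psi|$ of $\Phi(\psi)$, and the complement of this set is controlled by \eqref{eq:H}.
\end{proof}

\subsection{The Complete Algorithm and Its Cost}
It remains to find $\lambda$ and $V$. Given $\eps\in(0,\frac1{20}]$, we set
$$
\ell=\lceil\ell_0+2\log(1/\eps)\rceil,\qquad\eps_1=\eps H^{-3},\qquad\theta=\frac{c_1}{B+c_1},\qquad k_*=\lceil\ell/\theta\rceil .
$$
The ratio $e^{-\ell}/\eps_1\le H^3e^{-\ell/2}$ is as small as we wish if $\ell_0$ is large.

\vskip8pt\hrule\vskip4pt\noindent
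\textbf{Algorithm 1:} Newton Monte Carlo for ergodic MFC and MFG
\vskip4pt\hrule\vskip4pt\noindent
Let $\mu_0$ be the Lebesgue measure. For $k=0,1,\dots,k_*$, with $V_k=K\mu_k$:
\begin{enumerate}
\item find $\hat\lambda$ by bisection on the mass, and let $Y,\tilde Y$ be the procedures of Corollary~\ref{co:coin} for $(V_k,\hat\lambda)$;
\item draw $\lceil\ell^2\eps_1^{-2}\rceil$ points by rejection sampling from $Y$, and let $\hat\mu_k$ be their empirical measure;
\item set $\mu_{k+1}=(1-\theta)\mu_k+\theta\hat\mu_k$.
\end{enumerate}
Return the last $\hat\lambda$, $Y$ and $\tilde Y$.
\vskip4pt\hrule\vskip8pt

The bisection and the rejection sampling are specified in the proof below. When $K=0$, one pass is enough.

\begin{theorem}
\label{th:main}
Assume {\rm(A1)--(A3)}. There is a constant $C$, depending only on $A,B,M$, such that the following holds for every $d\ge1$ and $\eps\in(0,\frac1{20}]$, with
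$$
\Lambda(\eps)=\exp\bigl(C(\log\log(1/\eps))^2\bigr).
$$
At expected cost at most $d\,\eps^{-2}\Lambda(\eps)$, and with probability at least $9/10$, Algorithm~1 followed by an averaging step provides:
\begin{itemize}
\item[(i)] numbers $\hat\lambda$ and $\hat J$ such that $|\hat\lambda-\lambda^\star|\le\eps$ and $|\hat J-J^\star|\le\eps$;
\item[(ii)] random procedures $\hat\nu$, $\hat p$ and $\hat\phi$ such that
$$
\int\EE\Bigl[|\hat\nu(x)-\nu^\star(x)|^2+|\hat p(x)-p^\star(x)|^2+|\hat\phi(x)-\nabla p^\star(x)|^2\Bigr]dx\le\eps^2,
$$
where the expected cost of one call is at most $d\,\eps^{-2}\Lambda(\eps)$ for $\hat\nu$ and $\hat p$, and at most $d^2\eps^{-2}\Lambda(\eps)$ for $\hat\phi$;
\item[(iii)] a procedure of expected cost at most $d\,\Lambda(\eps)$ which returns a point whose law is within $\eps$ of $\nu^\star$ in total variation.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the bisection.} Fix $V=V_k$. For any estimator $Z$, the product of two independent copies of $Z(x)$ at a uniform point $x$ has mean $\int(\EE Z)^2$. By Hoeffding's inequality, $C\ell\delta^{-2}$ such products determine $4A\int(\EE Z)^2$ within $\delta$, except with probability $e^{-\ell}$. We assume for now that all these estimates succeed.

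We bisect $[-2B,2B]$. At a trial value $\lambda$, we first estimate $4A\int(\EE Y^0)^2$ within $\frac1{10}$. Suppose that $\lambda\notin I$. Then $\fm(\lambda_0)=\frac12$, and $u_n$ is at most the corresponding iterate for $\lambda_0$. By Lemma~\ref{le:picard}, the estimate is below $\frac34$. If instead $\fm(\lambda)\ge\frac9{10}$, the estimate is above $\frac34$, because $u_n\ge\psi_\lambda$.

So if the estimate is below $\frac34$, then $\lambda<\lambda_V$ and we move up. Otherwise $\lambda\in I$, and we use Corollary~\ref{co:coin} to estimate $\fm(\lambda)$ within $\eps_1$. If the result is within $2\eps_1$ of $1$, we stop and put $\hat\lambda=\lambda$. If not, it tells us the sign of $\lambda-\lambda_V$.

By Proposition~\ref{pr:stab}(a), every trial value within $c\,\eps_1$ of $\lambda_V$ belongs to $I$ and has mass within $\eps_1$ of $1$. Hence the bisection stops within $C\ell$ trials, and we impose this limit in all cases. By the same proposition, $\hat\lambda\in I$ satisfies
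\begin{equation}
\label{eq:bisect}
|\hat\lambda-\lambda_V|+\|\psi_{\hat\lambda}-\psi_V\|_2+\|\EE Y-\psi_V\|_2\le C\eps_1 .
\end{equation}

\emph{Step 2: sampling.} Draw a uniform point $x$, and accept it with probability equal to the product of two independent copies of $Y(x)$. An accepted point has density proportional to $(\EE Y)^2$. By \eqref{eq:bisect}, the probability of acceptance is at least $1/(8A)$. We allow $\lceil8A\ell\rceil$ trials, and return the origin if they all fail. The law of the output is then within $C\eps_1$ of $\nu_V$ in total variation. The variance of $K\hat\mu_k(x)$ is at most $B^2\eps_1^2/\ell^2$ for every $x$. So Markov's inequality gives
\begin{equation}
\label{eq:noise}
\|K\hat\mu_k-K\nu_{V_k}\|_2\le C\eps_1
\end{equation}
except with conditional probability $\ell^{-2}$.

The probability that an estimate of Step 1 or a bound \eqref{eq:noise} fails during the run is at most $C\ell^2e^{-\ell}+C/\ell\le1/20$. We work outside this event. Each $\mu_k$ is a mixture of the Lebesgue measure and of $k$ empirical measures, so it can be sampled at cost $Cd\ell$, as required.

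\emph{Step 3: the nonlocal term.} Let $\Delta_k=\nu_{V_k}-\nu^\star$. We have $V_k-V^\star=K\sigma_k+r_k$, where $\sigma_0=1-\nu^\star$, $r_0=0$, and
$$
\sigma_{k+1}=(1-\theta)\sigma_k+\theta\Delta_k,\qquad r_{k+1}=(1-\theta)r_k+\theta(K\hat\mu_k-K\nu_{V_k}).
$$
By \eqref{eq:noise}, $\|r_k\|_2\le C\eps_1$. Proposition~\ref{pr:stab}(b) then gives $\langle K\sigma_k,\Delta_k\rangle\le-\frac{c_1}2\|\Delta_k\|_2^2+C\eps_1^2$. The operator $K$ lies between $0$ and $B$, so $E_k=\langle\sigma_k,K\sigma_k\rangle$ satisfies
$$
E_{k+1}\le(1-\theta)^2E_k+\theta\bigl(\theta B-(1-\theta)c_1\bigr)\|\Delta_k\|_2^2+C\eps_1^2 .
$$
The middle term vanishes by the choice of $\theta$. Hence $E_{k_*}\le C\eps_1^2$. Since $\|K\sigma_k\|_2^2\le BE_k$, we get $\|V_{k_*}-V^\star\|_2\le C\eps_1$.

Let $\psi^\star$ and $\Phi^\star$ correspond to $(V^\star,\lambda^\star)$. The function $\Phi$ is Lipschitz in $s$, $V(x)$ and $\lambda$. So \eqref{eq:bisect}, Proposition~\ref{pr:stab}(b) and Corollary~\ref{co:coin} show that the output of the algorithm satisfies
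\begin{equation}
\label{eq:final}
|\hat\lambda-\lambda^\star|+\|\EE Y-\psi^\star\|_2+\|\EE\tilde Y-\Phi^\star(\psi^\star)\|_2\le C\eps_1 .
\end{equation}
This proves the bound on $\hat\lambda$, and the sampler of Step 2 proves (iii).

\emph{Step 4: the optimal cost.} By (A2), the function
$$
\Psi(x,s)=F(x,4As^2)-4As^2f(x,4As^2)
$$
and its first two derivatives in $s$ are bounded by $C$ on $(0,1]$. We apply Lemma~\ref{le:factory} to $\Psi(x,\cdot)$ and $Y(x)$ at a uniform point $x$. The result is bounded, and its mean is within $C\eps_1$ of the integral in \eqref{eq:value}. The value of $K$ at two independent outputs of the sampler has mean within $C\eps_1$ of $\langle\nu^\star,K\nu^\star\rangle$. We average $C\eps_1^{-2}$ copies of each and insert the results in \eqref{eq:value}. This gives $\hat J$ with error at most $C\eps_1\le\eps$, except with probability $1/20$.

\emph{Step 5: the functions.} Let $\bar Y(x)$ be an average of $\lceil\eps_1^{-2}\rceil$ copies of $Y(x)$. Let $\bar Z(x)$ be an average of $\lceil d\eps_1^{-2}\rceil$ copies of $\sqrt{\pi\kappa}\,\xi\,\tilde Y(x+\sqrt{\tau'}\xi)$. By \eqref{eq:R} and \eqref{eq:final},
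$$
\int\EE\bigl[|\bar Y-\psi^\star|^2+|\bar Z-\nabla\psi^\star|^2\bigr]\le C\eps_1^2 .
$$
We put $\hat\psi=\max(\bar Y,1/H)$, $\hat\nu=4A\hat\psi^2$, $\hat p=\frac12\log\hat\nu$ and $\hat\phi=\bar Z/\hat\psi$. Since $|\nabla\psi^\star|\le C$, each of the three errors in (ii) is at most
$$
CH^2\bigl(|\bar Y-\psi^\star|+|\bar Z-\nabla\psi^\star|\bigr)+\frac C{\psi^\star}\one_{\psi^\star<1/H}.
$$
By Lemma~\ref{le:lower} and \eqref{eq:H}, the last term has $L^2$ norm at most $Ce^{-q/4}$. Since $H^2\eps_1=\eps/H$, (ii) follows.

Finally, the algorithm and Step 4 make at most $\ell^C\eps^{-2}$ calls on average to procedures of cost $d\exp(C\log^2\ell)$, whether or not the estimates succeed. As $\log\ell\le C\log\log(1/\eps)$, all the cost bounds follow.
\end{proof}

An $L^2$ error on the feedback does not by itself control the cost in closed loop, because the population could gather where the error is large. A truncation prevents this.

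\begin{corollary}
\label{co:loop}
Assume {\rm(A1)--(A3)}, and assume that $m\,\partial_mf(x,m)\le M(1+m)^M$ for all $x$ and $m>0$. On the event of Theorem~\ref{th:main}, run $\hat\phi$ with the same random numbers for all $x$. Let $\phi$ be its projection on the ball of radius $r=C\sqrt{\log\ell}$, for a suitable $C$. Then for every $\delta>0$,
$$
\EE J(\phi)\le J^\star+C_\delta\,\eps^{2-\delta},
$$
where $C_\delta$ depends only on $\delta,A,B,M$.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:lower}, we can choose $r$ so that $|\nabla p^\star|\le r$ on $\{\psi^\star\ge1/H\}$. Then $e=\phi-\nabla p^\star$ satisfies $\EE\|e\|_2^2\le C\eps^2$ and $\|e\|_4\le C\ell$.

Let $\nu=\nu^\phi$ and $t>1$. Taking $g=\nu^{t-1}$ in \eqref{eq:inv} and using the Cauchy-Schwarz inequality, we get $\int\nu^{t-2}|\nabla\nu|^2\le4r^2\int\nu^t$. Theorem~\ref{th:lsi}, applied to a multiple of $\nu^{t/2}$, turns this into $\frac d{dt}\log\|\nu\|_t\le2r^2$. Hence $\|\nu\|_t\le\ell^{Ct}$.

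Fix an integer $j\ge2$. We use H\"older's inequality in the form
$$
\int g\chi\le\Bigl(\int g\Bigr)^{1-1/j}\Bigl(\int g\chi^j\Bigr)^{1/j},\qquad g,\chi\ge0 .
$$
With $g=|e|^2$ and $\chi=\nu$, it gives $D:=\int|e|^2\nu\le\ell^{C_j}\|e\|_2^{2(1-1/j)}$.

Next let $g=\nu\log(\nu/\nu^\star)-\nu+\nu^\star$. We have $0\le g\le\nu^2/\nu^\star+\nu^\star$, and $\int g\le CD$ by \eqref{eq:ent}. By Taylor's formula, the second integrand in \eqref{eq:gap} is at most $g\chi$, where $\chi=M(1+A+\nu)^M$. Using Lemma~\ref{le:lower} for the moments of $1/\nu^\star$, we bound its integral by $\ell^{C_j}D^{1-1/j}$. The third term in \eqref{eq:gap} is at most $CD$ by Pinsker's inequality.

Jensen's inequality now gives $\EE J(\phi)-J^\star\le\ell^{C_j}\eps^{2(1-1/j)^2}$, and we take $j$ large.
\end{proof}

\section{Lower Bounds}
\label{se:lower}

In this section $K=0$, and all the constants are absolute.

\subsection{Optimality of the Exponent}
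The classical argument for numerical integration applies to our problem.

\begin{proposition}
\label{pr:lower}
Let $d\ge1$ and $\eps\in(0,\frac1{20}]$. Suppose that a randomized algorithm returns $\lambda^\star$ within $\eps$, with probability at least $9/10$, for every coupling $f(x,m)=U(x)+m^2$ with $U$ Borel and $|U|\le1$. Then for some such $U$ it makes at least $c\,\eps^{-2}$ evaluations on average.
\end{proposition}

\begin{proof}
For fixed $d$, the constant $\lambda^\star$ is continuous under weak $L^2$ convergence of such potentials. Indeed, the constants $\lambda^\star$ are bounded and the functions $\psi^\star$ are bounded in every $W^{2,q}$. Any limit point solves the limiting problem, whose solution is unique.

Cut the torus into $n$ equal slabs in the variable $x_1$. Let $U$ take independent values $\pm1$ on these slabs, with common mean $\theta\in\{-2\eps,2\eps\}$. As $n\to\infty$, $U$ converges weakly to $\theta$ in probability, so $\lambda^\star\to1+\theta$ in probability. For large $n$, comparing the output with $1$ thus identifies $\theta$ with probability at least $0.85$.

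An evaluation reveals at most one sign, and the relative entropy between the two laws of a sign is at most $C\eps^2$. If the algorithm makes at most $L$ evaluations on average, stopping it after $10L$ evaluations leaves a success probability of at least $3/4$. Pinsker's inequality gives $L\ge c\,\eps^{-2}$.
\end{proof}

\subsection{Hardness without Monotonicity}
Consider local running costs of the form
\begin{equation}
\label{eq:quad}
F(x,m)/m=a_0(x)+a_1(x)m+a_2(x)m^2 .
\end{equation}
Theorem~\ref{th:main} applies when the coefficients are uniformly bounded, $a_1\ge0$ and $a_2$ is bounded away from zero and positive. The situation changes when $a_1$ is negative.

\begin{theorem}
\label{th:hard}
It is NP-hard to compute $J^\star$ within $d^{-32}$, given $d$ and trigonometric polynomials $a_0,a_1,a_2$ of degree at most three with rational coefficients in \eqref{eq:quad}. This remains true when $a_0,a_1,a_2$ are uniformly within $\frac1{100}$ of $\frac7{16},-\frac5{16},\frac1{16}$ respectively, in which case {\rm(A1)} and {\rm(A2)} hold with absolute constants.
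\end{theorem}

\begin{proof}
\emph{Step 1: the energy.} Let $T$ be a cubic form on $\RR^d$ whose monomials each involve three distinct variables. Let $U(x)=T(\cos x_1,\dots,\cos x_d)$, and assume that $|U|\le1$. For $0<t\le c/\sqrt d$, we take
$$
F(x,m)/m=\tfrac1{16}(m^2-5m+7)-t\,U(x)(m^2-3m+3).
$$
Writing $m=(1+u)^2$ and expanding, we find
$$
F=\tfrac3{16}-\tfrac12u^2+g(u)-tU\,u^3(2+u)^3-tU,\qquad g(u)=\tfrac1{16}u^4(u^2+6u+10).
$$
The function $g$ is convex, since $g''(u)=\frac{15}8u^2(u+2)^2$. For $u\ge-1$,
\begin{equation}
\label{eq:g}
g(u)\ge\tfrac5{16}u^4,\qquad|u^3(2+u)^3-8u^3|\le Cg(u).
\end{equation}

Given a feedback $\phi$, let $u=\sqrt{\nu^\phi}-1$. By \eqref{eq:inv}, $\int|\phi|^2\nu^\phi\ge\int|\nabla u|^2$, with equality when $\phi$ is a gradient. The constraint on the mass reads $\int u=-\frac12\|u\|_2^2$. Since $\int U=0$, we obtain $J(\phi)\ge\frac3{16}+\cE(u)$, with equality for gradients, where
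$$
\cE(u)=\frac12\sum_{k\in\ZZ^d\setminus\{0\}}(|k|^2-1)|\hat u_k|^2-\frac18\|u\|_2^4+\int g(u)-t\int U\,u^3(2+u)^3 .
$$

\emph{Step 2: reduction to the first Fourier modes.} For $z\in\CC^d$, let $e_z(x)=\sum_j\mathrm{Re}(z_je^{ix_j})$. The terms of this sum are independent, and a computation of moments gives
$$
\frac58\int e_z^4-\frac18\|e_z\|_2^4=Q(z):=\frac7{16}|z|^4-\frac{15}{64}\sum_j|z_j|^4,\qquad8\int Ue_z^3=6\,T(\mathrm{Re}\,z).
$$
Since $e_z$ is an eigenfunction of $P_t$, Theorem~\ref{th:lsi} gives $\|e_z\|_{10}\le C|z|$. We claim that
\begin{equation}
\label{eq:LS}
J^\star=\tfrac3{16}+t^4\mu+O(t^5),\qquad\text{where }\mu=\min_z\bigl[Q(z)-6\,T(\mathrm{Re}\,z)\bigr]\le0 .
\end{equation}

For the lower bound we may assume that $\cE(u)\le0$. Write $u=\int u+te_z+u_2$, where $u_2$ contains the modes with $|k|^2\ge2$. By \eqref{eq:g}, $\frac18\|u\|_2^4\le\frac25\int g(u)$, and therefore
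$$
\frac12\|u_2\|_2^2+\frac35\int g(u)\le Ct\Bigl(\int g(u)\Bigr)^{3/4}+Ct\int g(u).
$$
It follows that $\int g(u)\le Ct^4$. Hence $\|u\|_4\le Ct$, $|z|\le C$ and $\|u-te_z\|_2\le Ct^2$. By convexity,
$$
\int g(u)\ge\int g(te_z)-\|g'(te_z)\|_2\|u-te_z\|_2\ge\frac58t^4\int e_z^4-Ct^5 .
$$
The same bounds give $\|u\|_2^4=t^4\|e_z\|_2^4+O(t^5)$. Together with \eqref{eq:g} and H\"older's inequality, they give $\|u^3(2+u)^3-8t^3e_z^3\|_1\le Ct^4$. Thus $\cE(u)\ge t^4\mu-Ct^5$.

For the upper bound, let $z$ attain $\mu$. Then $|z|\le C$, because $Q(z)\ge\frac{13}{64}|z|^4$ and $|T(\mathrm{Re}\,z)|\le C|z|^3$. The function $1+u=(1-t^2\|e_z\|_2^2)^{1/2}+te_z$ has norm $1$ in $L^2$, and it is positive since $t\sqrt d\le c$. The feedback $\nabla\log(1+u)$ has invariant density $(1+u)^2$, and $\cE(u)=t^4\mu+O(t^5)$. This proves \eqref{eq:LS}. Minimizing first along each line through the origin, we also find
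\begin{equation}
\label{eq:mu}
\mu=-\frac{27\cdot6^4}{256}\,\sup_{z\ne0}\frac{T(\mathrm{Re}\,z)^4}{Q(z)^3}.
\end{equation}

\emph{Step 3: encoding a graph.} Consider a graph with $n$ vertices, $n'\ge1$ edges and clique number $\omega$. Introduce one variable for each vertex and each edge, and let $\Pi(y)=\sum_{e=\{i,j\}}y_ey_iy_j$. The theorem of Motzkin and Straus \cite{MS} states that the maximum of $\sum_{e=\{i,j\}}p_ip_j$ over probability vectors $p$ is $\frac12(1-1/\omega)$. Maximizing first over the edge variables, we deduce that
$$
\|\Pi\|^2:=\max_{|y|=1}\Pi(y)^2=\tfrac2{27}(1-1/\omega).
$$
The Cauchy-Schwarz inequality also gives $|\nabla\Pi(y)|\le2|y|^2$.

We replace each variable by $k=n^{12}$ copies, so that $d=k(n+n')$. For $y\in\RR^d$, let $\bar y_i=k^{-1/2}\sum_{l=1}^ky_{i,l}$, so that $|\bar y|\le|y|$. We take $T(y)=\sigma\Pi(\bar y)$ with $\sigma=1/(n'k^{3/2})$, which ensures that $|U|\le1$. We claim that
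\begin{equation}
\label{eq:clone}
\sigma^{-4}\sup_{z\ne0}\frac{T(\mathrm{Re}\,z)^4}{Q(z)^3}=\Bigl(\frac{16}7\Bigr)^3\|\Pi\|^4+O(k^{-1/4}).
\end{equation}
The lower bound follows from $Q(z)\le\frac7{16}|z|^4$, by taking $z$ real and constant on each group of copies.

For the upper bound, normalize $Q(z)=1$, so that $|z|\le C$. Let $z'$ be obtained from $z$ by setting to zero the entries of modulus larger than $k^{-1/4}$. The moduli of these entries sum to at most $k^{1/4}|z|^2$. So $y=\mathrm{Re}\,z$ and $y'=\mathrm{Re}\,z'$ satisfy $|\bar y-\bar y'|\le Ck^{-1/4}$. The form $Q$ is nondecreasing in each $|z_j|$, hence
$$
1\ge Q(z')\ge\tfrac7{16}|z'|^4-Ck^{-1/2}.
$$
Since $|\Pi(\bar y)|\le\|\Pi\|\,|z'|^3+Ck^{-1/4}$, we obtain \eqref{eq:clone}.

Finally, let $t=\sigma^4n^{-3}$. Combining \eqref{eq:LS}, \eqref{eq:mu} and \eqref{eq:clone}, we get
$$
\tfrac3{16}-J^\star=c_0\,t^4\sigma^4\bigl[(1-1/\omega)^2+O(n^{-3})\bigr]
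$$
for an explicit rational $c_0>0$. The values of $(1-1/\omega)^2$ for $2\le\omega\le n$ are at least $n^{-2}$ apart. So for large $n$, knowing $J^\star$ within $t^4\sigma^4n^{-3}=t^5$ determines $\omega$. Moreover $t^5\ge d^{-32}$, because $\sigma\ge d^{-3/2}$ and $n^3\le d^{1/4}$. The instance has rational coefficients, is built in polynomial time, and meets the conditions of the statement for large $n$. Since computing the clique number is NP-hard, the theorem follows.
\end{proof}

\section{Conclusion}
For a quadratic control cost and under (A1)--(A3), an ergodic mean field problem with local interactions is about as expensive as one integral over the torus. The number of evaluations needed to compute its ergodic constant is $\eps^{-2-o(1)}$, uniformly in the dimension. This class contains the examples computed up to dimension $100$ in \cite{CL}. Without monotonicity, no Turing machine computes the optimal cost in time polynomial in $d$, $1/\eps$ and the size of the input, unless $\mathrm P=\mathrm{NP}$.

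Our results concern the complexity of the problem. They do not prove the convergence of the neural network training used in \cite{CL}, and the constants in our algorithm are far too large for a direct implementation. Two cases remain open. The first is that of non-gradient drifts and non-quadratic Hamiltonians, for which the system does not reduce to a scalar equation. The second is that of couplings which decrease only slightly. In the hard instances, $m\,\partial_mf$ is close to $-1/4$ at $m=1$, the value at which the $2d$ lowest nonconstant Fourier modes lose stability together. We do not know whether the problem remains tractable when $m\,\partial_mf$ stays above a constant larger than $-1/4$.

\end{document}
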